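# Efficient Least Trimmed Squares Without a Consistent Initial Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient least trimmed squares (ELTS) alternates between deleting large residuals and re-estimating the coefficients and the scale. Its existing theory assumes a consistent start and a fixed number $k$ of regressors. We remove both assumptions for uncontaminated samples with normal or similar errors, when the regressors are exogenous and satisfy a moment and a spread condition. For log-concave regressors and $k=o(n)$, with probability tending to one, every starting subset of at least $Ck\log(en/k)$ observations leads to the same linear expansion within $O(\log(en/k))$ steps. This size is sharp up to a constant: from some smaller subsets the estimated scale collapses to zero. Asymptotic normality follows when $k$ grows slowly enough. For the slopes it holds whenever $k=o(n)$, if the regressors are normal and the start is chosen invariantly.

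## 1 Introduction

A common way to deal with outliers is to fit a regression, drop the observations with large residuals, fit again, and repeat until nothing changes. Doornik (2011) starts this iteration from least trimmed squares (LTS) and calls the result ELTS. He derives its asymptotic distribution after a fixed number of steps, and conjectures the distribution of the fully iterated estimator.

The conjectured limit does not involve the initial estimator. Nevertheless, the proofs that have appeared since, beginning with Johansen and Nielsen (2013), assume that the iteration starts in a shrinking neighbourhood of the true parameters. They leave open what happens from a poor start. There is a real risk in that case: a small scale estimate leads to few observations being kept, and these may produce a still smaller scale estimate.

We show that, under the assumptions of §3.1, it is enough for the starting subset to be large. The subset may be chosen after seeing the data, and its fit may be far from the truth. For log-concave regressors the required size is of order $k\log(en/k)$, so only of order $\log n$ when $k$ is fixed. We also show that this order cannot be reduced.

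The model has $n$ observations and $k<n$ regressors:

$$y_i=x_i'\beta+\sigma\epsilon_i,\qquad i=1,\dots,n,$$

where the $\epsilon_i$ are IID with unit variance and symmetric density $f$. The regressors are fixed, or independent of the errors and conditioned upon. The matrix $\Sigma_n=n^{-1}\sum_i x_ix_i'$ is nonsingular. We write

$$\|b\|^2=b'\Sigma_nb,\qquad d=k\log(en/k),\qquad \theta=(d/n)^{1/2},$$

and note that $k\le d\le n$.

## 2 Efficient least trimmed squares (ELTS)

For $t>0$ define

$$\psi(t)=\int_{-t}^tf(u)\,du,\qquad \tau(t)=\int_{-t}^tu^2f(u)\,du,\qquad \varsigma^2(t)=\frac{\tau(t)}{\psi(t)}.$$

Fix a critical value $c>0$. In Doornik's notation, $c=c_2$ and $\psi(c)=1-\alpha_2$. The iteration is:

**E1.** Take a set $S_0$ of more than $k$ observations, and set $j=0$.

**E2.** Let $\hat\beta_j$ be the OLS estimate from $S_j$ (the one of minimum norm if there are several), and compute

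$$\hat s_j^2=\frac{1}{\varsigma^2(c)}\,\frac{1}{|S_j|-k}\sum_{i\in S_j}(y_i-x_i'\hat\beta_j)^2 .$$

**E3.** Select $S_{j+1}=\{i:|y_i-x_i'\hat\beta_j|\le c\hat s_j\}$ from the full sample, increase $j$ by one, and return to E2.

ELTS obtains $S_0$ by screening the residuals of LTS (Rousseeuw, 1984). LTS is the OLS fit to the subset of size $H$ that has the smallest residual sum of squares.

Using the one-step expansion of Johansen and Nielsen (2009), Doornik (2011, §A.1) argues that the fully iterated estimator should behave as

$$\beta^*=\beta+\frac{\sigma}{\psi(c)-2cf(c)}\,\Sigma_n^{-1}\frac1n\sum_{i=1}^nx_i\epsilon_iI[|\epsilon_i|\le c].\tag{1}$$

For fixed $k$ this gives

$$n^{1/2}\Sigma_n^{1/2}(\hat\beta-\beta)\xrightarrow{D}N_k[0,\sigma^2\Omega I_k],\qquad \Omega=\frac{\tau(c)}{\{\psi(c)-2cf(c)\}^2}.\tag{2}$$

Johansen and Nielsen (2013) justify the passage to infinitely many steps by a tightness argument. Jiao and Nielsen (2017) let the critical value vary, and Jiao (2026) treats instrumental variables. In all of these, $k$ is fixed and the initial errors in both $\beta$ and $\sigma$ are of smaller order than $n^{-1/4}$. Earlier, Dollinger and Staudte (1991) studied the influence functions of iterations with smooth weights.

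### 2.1 The role of the initial estimator

For a fixed number of steps, an assumption on the start cannot be avoided. He and Portnoy (1992) show that a reweighting step does not improve the rate of convergence.

This matters in practice because LTS is usually approximated, most often by the Fast-LTS algorithm of Rousseeuw and van Driessen (2006). As Hawkins and Olive (2002) stress, the output of a resampling algorithm need not share the properties of the exact estimator.

One property, however, is shared by all such approximations. Take any $H$ observations with their OLS fit, and screen as in Doornik's steps D1–D2, with his trimming fractions satisfying $\alpha_1\ge\alpha_2$. The squared threshold is then more than three times the mean squared residual of these observations, by Lemma 1(a) below. Hence

$$|S_0|\ge 2H/3.\tag{3}$$

Nothing else about the initial estimator is needed for Theorem 1.

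## 3 Iterating from an arbitrary subset

### 3.1 Assumptions

**Assumption A.** $f=e^{-V}$, where $V$ is even, twice continuously differentiable, and $0<v_0\le V''\le v_1<\infty$.

The normal density has $V''=1$. For the regressors, let $n_b(a)=\#\{i:|x_i'b|\le a\}$.

**Assumption B.** There are $K\ge2$, $0<\kappa<1$ and $\ell\ge0$ such that:

(B1) $n_b(a)\le\frac12n_b(Ka)+\ell$ whenever $a>0$ and $\|b\|\ge Ka$;

(B2) $n^{-1}\sum_{i\in T}(x_i'b)^2\le K(|T|/n)^\kappa\|b\|^2$ for all $b$ and all index sets with $|T|\ge k$.

Condition (B2) is a moment condition, similar to the subset strong smoothness of Bhatia, Jain and Kar (2015). Condition (B1) says that, apart from about $\ell$ observations, the regressors do not pile up near a hyperplane.

Some condition like (B1) is needed. If a dummy variable is zero throughout $S_0$ and its true coefficient is large enough, then the observations where it equals one are never selected.

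**Proposition 1.**

(a) *Let $k$ be fixed and $n^{-1}\sum_i|x_i|^r$ be bounded for some $r>2$. Suppose that the empirical distribution of the $x_i$ converges weakly to a law that gives no mass to any proper linear subspace. Then, for each $\pi>0$, Assumption B holds for large $n$ with $\ell=\pi n$, $\kappa=1-2/r$ and $K$ independent of $n$.*

(b) *Let $x_i=(1,z_i')'$, where the $z_i$ are IID with a log-concave density, and let $k/n\to0$. Then, with probability tending to one, Assumption B holds with $\ell=Kd$, $\kappa=1/2$ and an absolute constant $K$.*

Part (a) includes polynomial trends in $i/n$. It also includes, almost surely, an intercept together with stationary ergodic regressors that have a density and $r>2$ moments. All proofs are in the Appendix.

### 3.2 The multi-step and fully iterated estimators

**Theorem 1.** *Suppose that Assumptions A and B hold. Almost surely, E1–E3 is well defined and reaches a fixed point in finitely many steps, from every start.*

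*There are constants $C_0=C_0(c,f)$ and $C=C(c,f,K,\kappa)$ such that the following holds with probability at least $1-2e^{-d}$. Simultaneously for all $S_0$ with*

$$|S_0|\ge C_0\ell+Ck\log(en/k)\tag{4}$$

*and all $j\ge C\log(en/k)$,*

$$\|\hat\beta_j-\beta^*\|\le C\sigma\theta^{1+\kappa/2},\qquad \left|\frac{\hat s_j}{\sigma}-1\right|+\left|\frac{|S_j|}{n}-\psi(c)\right|\le C\theta.\tag{5}$$

The event in the theorem does not depend on $S_0$, so any data-dependent start is allowed. In particular, every fixed point that retains the number of observations in (4) satisfies (5).

Because $C_0$ does not depend on $K$, the term $C_0\ell$ can be made an arbitrarily small fraction of $n$ in Proposition 1(a). So in both cases of Proposition 1, any start containing a fixed positive fraction of the sample qualifies. By (3), this covers ELTS as it is actually computed. In case (b), a multiple of $k\log(en/k)$ observations is enough.

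**Corollary 1.** *Let Assumptions A and B hold with $c,f,K,\kappa$ fixed and $k/n\to0$. Suppose that (4) holds with probability tending to one. Let $\hat\beta$ be the fully iterated estimator, or $\hat\beta_j$ for a deterministic sequence $j\ge C\log(en/k)$.*

(a) *If $d=o(n^{\kappa/(2+\kappa)})$, then for all deterministic $a=a_n\ne0$,*

$$\frac{n^{1/2}a'(\hat\beta-\beta)}{\sigma(a'\Sigma_n^{-1}a)^{1/2}}\xrightarrow{D}N[0,\Omega].\tag{6}$$

*In particular, (2) holds when $k$ is fixed.*

(b) *If $k\to\infty$, then $n\|\hat\beta-\beta\|^2/(k\sigma^2)\to\Omega$ in probability.*

(c) *Let $x_i=(1,z_i')'$ with $z_i$ IID nonsingular normal, so that Proposition 1(b) applies. Suppose that $S_0$ is unchanged by nonsingular affine transformations of the $z_i$, and by adding a linear function of $x_i$ to $y_i$. Then (6) holds for all deterministic $a\neq0$ with first element zero, with no further restriction on $k$.*

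The limit in (b) for OLS is one. So the efficiency $1/\Omega$ that is used to choose $c$ remains valid, in terms of squared error, throughout the range $k=o(n)$.

The order of the number of steps in Theorem 1 cannot be improved; see the end of §A.4.

### 3.3 An objective function for the iteration

Put

$$\lambda=c/\varsigma(c),\qquad\gamma=2/(\lambda^2-1).$$

Then $\lambda^2>3$ and $0<\gamma<1$. The proof uses the fact that E2–E3, including both the bias correction and the degrees-of-freedom correction, never decreases

$$Q(b,t)=t^{-\gamma}W(b,t),\qquad W(b,t)=\sum_{i=1}^n\left(1-\frac{(y_i-x_i'b)^2}{t^2}\right)_+-k,\tag{7}$$

evaluated at $(b,t)=(\hat\beta_j,c\hat s_j)$.

For fixed $t$ this is the ascent property of the Epanechnikov mean shift. Huang, Fu and Sidiropoulos (2018) and Yamasaki and Tanaka (2019) use that property to prove finite termination. Normalizing a kernel by a power of its bandwidth is familiar from scale selection (Lindeberg, 1998).

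Monotonicity alone does not prevent a collapse, because $Q$ can be very large when $t$ is tiny. Three further facts are needed:

1. When $t$ is small and enough observations are retained, their mean squared residual is at least about $t^2/3$. Since $\lambda^2>3$, this forces $W$ to grow by a fixed factor.
2. When a subset has a large residual variance, the next selection is much larger than that subset.
3. In the remaining cases, a step can make little progress only if the fit is nearly correct on most of the retained observations. By (B1) it is then nearly correct on the whole sample.

Together these show that a modified version of $Q$, which is at most a multiple of $n$, grows geometrically until the estimates are close to the truth. From there the iteration contracts.

## 4 Starting from a small subset

When $\ell=O(d)$, condition (4) asks for a multiple of $d$ observations. No smaller order will do, for any such design.

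**Theorem 2.** *Let Assumption A and (B1) hold, with $K$ fixed, $\ell=O(d)$ and $k/n\to0$. There are positive constants $\delta_0$ and $C$, depending only on $c$ and $f$, with the following property. Let*

$$2k\le H\le\delta_0\,k\log(en/k),$$

*and take $S_0$ to be the LTS subset of size $H$. Then, with probability tending to one,*

$$\hat s_j\le C\sigma d/n\quad\text{and}\quad|S_j|\le Cd\qquad\text{for all }j\ge0.$$

So the estimated scale tends to zero, and almost all of a clean sample is declared outlying at every step.

Here the LTS subset enters E2 directly, without the larger scale correction of Doornik's step D1. The theorem shows that the scale and retention statements in (5) fail. It does not describe the distribution of $\hat\beta_j$ after the collapse.

## 5 A comparison with other iterations

Global convergence results exist for some related procedures. Mei, Bai and Montanari (2018) show that the empirical risk of a smooth robust loss has a unique stationary point in a bounded parameter set. Bhatia et al. (2015) and Shen and Sanghavi (2019) give error bounds for iterated trimming with a prescribed number of retained observations, and they allow contamination. In the first case the scale is held fixed, and in the second the coverage is. ELTS fixes neither, which is what makes the collapse in Theorem 2 possible.

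Compared with Johansen and Nielsen (2013) and its successors, Theorem 1 needs no consistent start, lets $k$ grow, holds in finite samples, and bounds the number of steps. It does not contain all of their results. They allow lagged dependent variables and heavier-tailed errors, and we do not.

## 6 Conclusions

Under Assumptions A and B, fully iterated ELTS has the expansion conjectured by Doornik from every sufficiently large starting subset. For log-concave regressors with $k=o(n)$, the critical size is of order $k\log(en/k)$. The exact constant in this threshold remains open.

These results concern uncontaminated samples. A high-breakdown start is still needed for protection against outliers. But the distribution under the null hypothesis can be used without knowing whether the search for that start succeeded.

## A Appendix

Change variables so that $\beta=0$, $\sigma=1$ and $\Sigma_n=I_k$. The bounds below hold for any choice of least squares solution in E2, so this loses no generality. The constant $C$ may change from line to line. It depends only on $c$ and $f$, except in §§A.3–A.4, where it may also depend on $K$ and $\kappa$.

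For $b\in\mathbb R^k$ and $t>0$ write

$$\mu_i=x_i'b,\quad r_i=\epsilon_i-\mu_i,\quad S(b,t)=\{i:|r_i|\le t\},\quad p(\mu,t)=P(|\epsilon_1-\mu|\le t),\quad q(t)=\frac{2tf(t)}{\psi(t)}.$$

Given a set $S$ of size $m>k$, let $b^+$ be its OLS estimate and put

$$(t^+)^2=\frac{\lambda^2}{m-k}\sum_{i\in S}(r_i^+)^2 .$$

A superscript $+$ denotes evaluation at $(b^+,t^+)$. One step from $(b,t)$ uses $S=S(b,t)$. The iterates are $(b_j,t_j)=(\hat\beta_j,c\hat s_j)$.

### A.1 Preliminary inequalities

**Lemma 1.** *Let $r=\epsilon_1-\mu$. Under Assumption A:*

(a) *$\lambda^2>3$ and $0<q(t)<1$. The only positive solution of $\lambda\varsigma(t)=t$ is $c$, and $0<\lambda\varsigma'(c)<1$.*

(b) *$E(r^2\mid|r|\le t)\ge e^{-v_1t^2/2}\,t^2/3$ for all $\mu$ and $t$.*

(c) *For all $\mu$, and $t$ in a fixed compact subset of $(0,\infty)$,*

$$p(\mu,t)\ge(1+\mu^2)f(\mu)/C,\qquad-\operatorname{sign}(\mu)\,E(r\mid|r|\le t)\ge\min(|\mu|,1)/C.$$

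(d) *$P(\epsilon_1^2>j+u)\le Cf(\sqrt j)\,e^{-v_0u/2}$ for $j,u\ge0$.*

*Proof.* For $0\le z\le w$, Assumption A gives

$$v_0(w^2-z^2)/2\le V(w)-V(z)\le v_1(w^2-z^2)/2.\tag{8}$$

(a) The ratio $\varsigma^2(t)/t^2$ is the mean of $u^2$ under the density proportional to $e^{-V(tu)}$ on $[0,1]$. It tends to $1/3$ as $t\to0$. Its derivative is $-\operatorname{Cov}\{u^2,uV'(tu)\}$, which is negative because both arguments are strictly increasing in $u$. This gives $\lambda^2>3$, uniqueness, and $\varsigma'(c)<\varsigma(c)/c=1/\lambda$. Also $(\varsigma^2)'=2f(t)(t^2-\varsigma^2)/\psi>0$. Finally $q<1$, because $f$ is strictly decreasing on $(0,\infty)$.

(b) The function $h(u)=f(\mu+u)e^{v_1u^2/2}$ is log-convex, hence convex. So $h(u)+h(-u)$ is nondecreasing for $u\ge0$, and Chebyshev's integral inequality gives $\int_{-t}^tu^2h\ge(t^2/3)\int_{-t}^th$. Now use $e^{-v_1t^2/2}h(u)\le f(\mu+u)\le h(u)$ on $[-t,t]$.

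(c) Taylor's theorem gives

$$p(\mu,t)\ge f(\mu)\int_{-t}^t\cosh\{uV'(\mu)\}e^{-v_1u^2/2}\,du.$$

The first claim follows from $|V'(\mu)|\ge v_0|\mu|$. For $\mu,u\ge0$, (8) gives $f(\mu-u)/f(\mu+u)\ge e^{2v_0\mu u}$. So, for $u\le t$,

$$-E(r\mid|r|=u)\ge u\tanh(v_0\mu u)\ge(u^2/t)\tanh(v_0\mu t).$$

Average over $u$ and apply (b). The case $\mu<0$ is symmetric.

(d) By (8), $P(|\epsilon_1|>w)\le Cf(w)$ and $f(\sqrt{j+u})\le f(\sqrt j)e^{-v_0u/2}$. ∎

The next lemma is the relative deviation inequality of Vapnik and Chervonenkis; see Vapnik (1998). We include the usual proof because our points are not identically distributed.

**Lemma 2.** *Take $n$ independent random points in $\mathbb R^{k+1}$. Let $\hat N(A)$ be the number of them in $A$, and $N(A)=E\hat N(A)$. With probability at least $1-e^{-d}$,*

$$|\hat N(A)^{1/2}-N(A)^{1/2}|\le Cd^{1/2}$$

*for every intersection $A$ of at most three open or closed half-spaces. Here $C$ is absolute.*

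*Proof.* Let $\hat N'$ come from an independent copy of the sample. For fixed $A$, the variance of $\hat N'$ is at most $N$, so $E(\hat N'^{1/2}-N^{1/2})^2\le1$. Thus $|\hat N'^{1/2}-N^{1/2}|\le2$ with probability at least $3/4$. It follows that

$$P\Big(\sup_A|\hat N^{1/2}-N^{1/2}|>u+2\Big)\le\frac43P\Big(\sup_A\frac{|\hat N-\hat N'|}{(\hat N+\hat N')^{1/2}}>u\Big),$$

with $0/0=0$. Exchange each point with its copy independently with probability one half. Conditionally on the $2n$ points, Hoeffding's inequality bounds the probability for one set $A$ by $2e^{-u^2/2}$. By Sauer's lemma, the sets $A$ pick out at most $\{2en/(k+2)\}^{3(k+2)}\le e^{Cd}$ subsets of these points. Take $u$ to be a large multiple of $d^{1/2}$. ∎

Unless stated otherwise, we apply this to the points $(x_i,\epsilon_i)$. We use it in the forms

$$|\hat N-N|\le C\big\{(d\min(N,\hat N))^{1/2}+d\big\},\qquad\hat N\le2N+Cd,\qquad N\le2\hat N+Cd.\tag{9}$$

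**Lemma 3.** *With probability at least $1-e^{-d}$, for all $b$ and all $M\ge0$,*

$$\sum_{|\mu_i|\ge M}(\epsilon_i^2-\mu_i^2)_+\le C\sum_{|\mu_i|\ge M}f(\mu_i)+Cd.$$

*Proof.* Let $J=\lceil(2/v_0)\log(en/k)\rceil$, $j_i=\min(\lfloor\mu_i^2\rfloor,J)$ and $T=\{i:|\mu_i|\ge M\}$. The pattern $(T,j_1,\dots,j_n)$ is determined by the signs of $x_i'b\pm M$ and $x_i'b\pm\sqrt j$ for $1\le j\le J$. These are $h=2n(J+1)$ affine functions of $(b,M)$. Hence there are at most $\{2eh/(k+1)\}^{k+1}\le e^{Cd}$ patterns.

By Lemma 1(d),

$$E\exp\{v_0(\epsilon_i^2-j_i)_+/4\}\le1+Cf(\sqrt{j_i}).$$

Markov's inequality and a union bound show that, with probability at least $1-e^{-d}$, every pattern satisfies

$$\sum_T(\epsilon_i^2-j_i)_+\le C\sum_Tf(\sqrt{j_i})+Cd.$$

Finally $j_i\le\mu_i^2$, and (8) gives $f(\sqrt{j_i})\le e^{v_1/2}f(\mu_i)+f(0)k/n$. ∎

From here to the end of the proof of Theorem 1, we work on the event where Lemmas 2 and 3 both hold. Lemma 4 does not need this event.

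### A.2 The retained sample does not collapse

This subsection does not use Assumption B.

**Lemma 4.** *Almost surely the following hold. For every $S$ of size $m>k$,*

$$W^+\ge(1-\lambda^{-2})(m-k)\ge\tfrac23(m-k).\tag{10}$$

*Suppose $S=S(b,t)$ and $Q(b,t)>0$, and put*

$$\rho=\frac{t^+}{t},\qquad g=\frac{\sum_S(\mu_i^+-\mu_i)^2}{(m-k)t^2}.$$

*Then $\rho<\lambda$ and $Q^+\ge Q$. Moreover $(\rho,g)\to(1,0)$ as $Q^+/Q\to1$, at a rate that depends only on $\lambda$. The iteration is well defined and reaches a fixed point.*

*Proof.* Almost surely, every set of more than $k$ observations has a positive residual sum of squares. Keeping only the terms with $i\in S$ in (7), and dropping the positive parts, gives (10). Thus $|S(b^+,t^+)|>k$, so the iteration can continue. Also

$$Q^+\ge L(S):=(1-\lambda^{-2})(m-k)(t^+)^{-\gamma}.$$

If $S=S(b,t)$, the normal equations give $W=(m-k)(1-\rho^2/\lambda^2-g)$. So $Q>0$ implies $\rho<\lambda$ and $g<1$, and

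$$\frac Q{Q^+}\le\frac Q{L(S)}=\frac{\rho^\gamma(1-\rho^2/\lambda^2-g)}{1-\lambda^{-2}}.$$

Since $\gamma\lambda^2=\gamma+2$, the right-hand side has its unique maximum on $[0,\lambda]\times[0,1]$ at $(1,0)$, where it equals one. The claims about $Q^+$ and $(\rho,g)$ follow by compactness.

Along the iteration, $L(S_j)\le Q(b_j,t_j)\le L(S_{j+1})$. There are finitely many subsets, so eventually these are equalities. Then $\rho=1$ and $g=0$, so the threshold and the residuals on $S_{j+1}$ do not change, and $S_{j+1}\subseteq S_{j+2}$. An increasing sequence of subsets is eventually constant. ∎

Since $\lambda^{-2}<1/3$, we can choose $\eta_0\in(0,1)$ and $t_*>0$ with $e^{-v_1t_*^2/2}/3\ge\lambda^{-2}+2\eta_0$. Define

$$t_-=3^{-1/\gamma}t_*,\qquad\tilde Q(b,t)=\max(t,t_-)^{-\gamma}\,W(b,t).$$

For $t\ge t_-$ and $W(b,t)\ge0$, Lemma 1(c) and (9) give

$$\sum_i(1+\mu_i^2)f(\mu_i)\le C\sum_ip(\mu_i,t_-/2)\le C\{|S(b,t/2)|+d\}\le C\{W(b,t)+d\}.$$

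Combining this with Lemma 3, for such $(b,t)$ and all $M\ge0$,

$$\sum_{|\mu_i|\ge M}(\epsilon_i^2-\mu_i^2)_+\le\frac{C\,W(b,t)}{1+M^2}+Cd.\tag{11}$$

**Lemma 5.** *There is a constant $C_1=C_1(c,f)$ such that:*

(a) *For every $S$ of size $m\ge3d$, $\;W^+\ge m\max(t^+,t_-)^2/C_1$.*

(b) *If $S=S(b,t)$ and $W(b,t)\ge C_1d$, then either $\tilde Q^+\ge(1+\eta_0)\tilde Q$, or $t^+\ge t_-$ and $\tilde Q^+=Q^+\ge Q\ge\tilde Q$.*

*Consequently there is $C_2=C_2(c,f)$ such that, whenever $|S_0|\ge C_2d$, the sequence $\tilde Q(b_j,t_j)$ is nondecreasing and*

$$W(b_j,t_j)\ge t_-^\gamma\,\tilde Q(b_j,t_j)\ge|S_0|/C_2\qquad\text{for all }j.\tag{12}$$

*Proof.* (a) By (10), $W^+\ge m/3\ge d$. This settles the case $t^+<t_-$. Otherwise, the normal equations and (11) with $M=0$ give

$$(m-k)(t^+)^2/\lambda^2=\sum_S\{\epsilon_i^2-(\mu_i^+)^2\}\le CW^+.$$

(b) If $t^+\ge t_-$, the second alternative holds by Lemma 4. So let $t^+<t_-$.

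Suppose first that $t>t_*$. Since $W\le m-k$, (10) gives $W^+\ge2W/3$. Hence $\tilde Q^+/\tilde Q\ge\frac23(t_*/t_-)^\gamma=2$.

Now suppose that $t\le t_*$. We have

$$\sum_Sr_i^2/t^2=\int_0^1\#\{i:t\sqrt u<|r_i|\le t\}\,du.$$

Because $m\ge W\ge C_1d$, (9) shows that this sum, and $m$ itself, are within $C(dm)^{1/2}$ of their expectations. By Lemma 1(b), for $C_1$ large enough,

$$\sum_Sr_i^2/t^2\ge(\lambda^{-2}+2\eta_0)m-C(dm)^{1/2}\ge(\lambda^{-2}+\eta_0)m.$$

So $W\le(m-k)(1-\lambda^{-2}-\eta_0)$, and (10) gives $W^+\ge(1+\eta_0)W$. As $t^+<t_-$, this implies $\tilde Q^+\ge(1+\eta_0)\tilde Q$.

For the last statement, (a) and $\gamma<2$ give $\tilde Q(b_0,t_0)\ge t_-^{2-\gamma}|S_0|/C_1$. Also $W\ge t_-^\gamma\tilde Q$ whenever $W\ge0$. If $C_2$ is large enough, (b) therefore applies at every step, by induction. ∎

### A.3 One step near the true coefficients

Let $X_T$ be the matrix with rows $x_i'$, $i\in T$. By (B2), enlarging $T$ if it has fewer than $k$ elements, its operator norm satisfies

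$$\|X_T\|^2\le Cn(|T|/n+\theta^2)^\kappa.\tag{13}$$

**Lemma 6.** *Let $A$ be an intersection of two half-spaces, $I_i=I[(x_i,\epsilon_i)\in A]$ and $\pi=N(A)/n+\theta^2$. Then*

$$\Big\|n^{-1}\sum_ix_i(I_i-EI_i)\Big\|\le C\theta\pi^{\kappa/2}.$$

*Proof.* Fix a unit vector $a$, and let $\nu(u)=\#\{i:|x_i'a|>u\}$. Then

$$\sum_ix_i'a\,(I_i-EI_i)=\int_0^\infty\Big[(\hat N-N)(A\cap\{x'a>u\})-(\hat N-N)(A\cap\{x'a<-u\})\Big]du.$$

The integrand is at most $\nu(u)$ in absolute value. It is also at most $C\{d\min(n\pi,\nu(u))\}^{1/2}$. When $\nu(u)\ge d$ this follows from (9) and $n\pi\ge d$, and otherwise it follows from the first bound.

Where $\nu(u)\ge k$, (B2) gives $\nu(u)/n\le(K/u^2)^{1/(1-\kappa)}$. This part of the integral is therefore at most

$$Cn\theta\int_0^\infty\min\{\pi^{1/2},u^{-1/(1-\kappa)}\}\,du\le Cn\theta\pi^{\kappa/2}.$$

The rest is at most $\int_0^\infty\min(\nu(u),k)\,du$, which is the sum of the $k$ largest $|x_i'a|$. By Cauchy–Schwarz and (B2), that sum is at most $\{Kkn(k/n)^\kappa\}^{1/2}\le Cn\theta\pi^{\kappa/2}$. ∎

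Define $\xi(t)=n^{-1}\sum_ix_i\epsilon_iI[|\epsilon_i|\le t]$. For $0\le s<t$,

$$\epsilon\, I[s<|\epsilon|\le t]=\int_0^t\big\{I[\max(s,u)<\epsilon\le t]-I[\max(s,u)<-\epsilon\le t]\big\}\,du.$$

The integrand has mean zero by symmetry. So Lemma 6 gives, for bounded $s$ and $t$,

$$\|\xi(t)-\xi(s)\|\le C\theta(|t-s|+\theta^2)^{\kappa/2},\qquad\|\xi(t)\|\le C\theta.\tag{14}$$

**Lemma 7.** *Let $t$ lie in a fixed compact subset of $(0,\infty)$, and let $\omega=\|b\|+\theta$ be below a sufficiently small constant. Then, for $S=S(b,t)$,*

$$\Big\|b^+-q(t)b-\frac{\xi(t)}{\psi(t)}\Big\|\le C\omega^{1+\kappa/2},\qquad|t^+-\lambda\varsigma(t)|+\Big|\frac mn-\psi(t)\Big|\le C\omega.$$

*Proof.* The normal equations are $Gb^+=U$, where $G=n^{-1}\sum_Sx_ix_i'$ and $U=n^{-1}\sum_Sx_i\epsilon_i$. Put

$$D_{1i}=I[\epsilon_i\le t+\mu_i]-I[\epsilon_i\le t],\qquad D_{2i}=I[\epsilon_i<-t+\mu_i]-I[\epsilon_i<-t].$$

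Each is a difference of two indicators of the type in Lemma 6, with $N(A)\le f(0)\sum_i|\mu_i|\le Cn\omega$. Let $T$ be the set of $i$ for which $D_{1i}$ or $D_{2i}$ is nonzero. By (9), $|T|\le Cn\omega$.

*The vector $U$.* We have $U-\xi(t)=n^{-1}\sum_ix_i\epsilon_i(D_{1i}-D_{2i})$, and

$$|\epsilon_i(D_{1i}-D_{2i})-t(D_{1i}+D_{2i})|\le2|\mu_i|\,I[i\in T].$$

By (13), replacing $\epsilon_i(D_{1i}-D_{2i})$ with $t(D_{1i}+D_{2i})$ changes the average by at most $C\omega^{1+\kappa/2}$. By Lemma 6, so does replacing $D_{1i}+D_{2i}$ with its expectation. Since $f$ is bounded and Lipschitz,

$$E(D_{1i}+D_{2i})=2f(t)\mu_i+O\{\min(\mu_i^2,|\mu_i|)\}.$$

The remainders with $|\mu_i|\le\omega^{1/2}$ contribute at most $C\omega^{3/2}$. There are at most $n\omega$ others, and by (13) they contribute at most $C\omega^{1+\kappa/2}$. Hence

$$U=\xi(t)+2tf(t)b+O(\omega^{1+\kappa/2}).$$

*The matrix $G$.* By (13), replacing $S$ with $S(0,t)$ changes $G$ by $O(\omega^\kappa)$ in operator norm. For a unit vector $a$, consider

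$$n^{-1}\sum_i(x_i'a)^2\{I[|\epsilon_i|\le t]-\psi(t)\}.$$

Truncating $(x_i'a)^2$ at $\theta^{-1/2}$ affects at most $n\theta^{1/2}$ terms, and changes this average by $O(\theta^{\kappa/2})$. Write the truncated weight as the integral of $I[(x_i'a)^2>u]$ over $0\le u\le\theta^{-1/2}$. Then (9) bounds the truncated average by $C\theta^{1/2}$. Thus $G=\psi(t)I_k+O(\omega^{\kappa/2})$. Since $\|U\|\le C\omega$, the first claim follows.

*The scale.* By (9) and the Lipschitz property of $f$,

$$m/n=\psi(t)+O(\omega),\qquad n^{-1}\sum_Sr_i^2=\tau(t)+O(\omega),$$

where the second sum is written as an integral of counts, as in Lemma 5. Refitting lowers $\sum_Sr_i^2$ by at most $n\|b^+-b\|^2\le Cn\omega^2$. Also $k/n\le\omega^2$. This gives the second claim. ∎

### A.4 Asymptotic distribution from an arbitrary start

**Lemma 8.** *For each $\delta>0$ there is $\eta>0$, depending only on $\delta,c,f,K,\kappa$, with the following property. If $W(b,t)\ge\max(d/\eta,4\ell)$ and $\tilde Q^+\le(1+\eta)\tilde Q$, then $\|b\|+|t-c|\le\delta$.*

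*Proof.* In this proof, $o(1)$ is a quantity that tends to zero with $\eta$, uniformly over all $n$, $k$, data and $(b,t)$ satisfying the hypotheses. Let $S=S(b,t)$ and $m=|S|\ge W$. Then $\theta^2\le d/m=o(1)$.

*Step 1: the scale is bounded.* For small $\eta$, the second alternative of Lemma 5(b) holds. So $t^+\ge t_-$ and $Q^+\le(1+\eta)Q$. By Lemma 4, $\rho=1+o(1)$ and $g=o(1)$. Hence

$$W^+\le(1+\eta)\rho^\gamma W\le2m.$$

Lemma 5(a) now gives $t^+\le C$. So $t$ lies in a fixed compact subset of $(0,\infty)$. Writing $p_i=p(\mu_i,t)$, (9) gives $\sum_ip_i=m(1+o(1))$.

*Step 2: the fit is good on most retained observations.* Let $M\ge1$ and $\chi(u)=\max\{-M,\min(u,M)\}$. Since $\epsilon_i^2-(\mu_i^+)^2\ge2\mu_i^+r_i^+$, considering the two signs of $\mu_i^+r_i^+$ shows that

$$\mu_i^+r_i^+\le\chi(\mu_i^+)r_i^++I[|\mu_i^+|\ge M]\,\{\epsilon_i^2-(\mu_i^+)^2\}_+.$$

The left-hand side sums to zero over $S$. For $i\in S$ we also have

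$$|\chi(\mu_i^+)r_i^+-\chi(\mu_i)r_i|\le(M+t)|\mu_i^+-\mu_i|,$$

and $\sum_S|\mu_i^+-\mu_i|\le mt\sqrt g$. Applying (11) at $(b^+,t^+)$ gives

$$-\sum_S\chi(\mu_i)r_i\le Cm(M^{-2}+M\sqrt g)+Cd.\tag{15}$$

The sum on the left is a signed combination of the four integrals

$$\int_0^M\!\!\int_0^t\#\{i:\pm\mu_i>w,\ u<\pm r_i\le t\}\,du\,dw.$$

By (9), it is within $CM(dm)^{1/2}$ of its expectation. By Lemma 1(c), the expectation of the left-hand side of (15) is at least $\sum_ip_i\min(\mu_i^2,1)/C$. Taking $M=(g+d/m)^{-1/6}$ yields

$$\sum_ip_i\min(\mu_i^2,1)\le Cm(g+d/m)^{1/3}=o(m).\tag{16}$$

*Step 3: the coefficients and the scale.* Fix $0<a\le1/K$. By (16), the $p_i$ with $|\mu_i|>a$ sum to $o(m)$. Since $p_i\le1$, it follows that $n_b(a)\ge m(1-o(1))$. Since $p_i\ge1/C$ when $|\mu_i|\le1$, it also follows that $n_b(Ka)-n_b(a)=o(m)$.

If $\|b\|\ge Ka$, then (B1) would give

$$n_b(a)\le n_b(Ka)-n_b(a)+2\ell\le m\{\tfrac12+o(1)\},$$

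a contradiction. As $a$ is arbitrary, $\|b\|=o(1)$.

Lemma 7 and $\rho=1+o(1)$ now give $\lambda\varsigma(t)-t=o(1)$. By Lemma 1(a) and compactness, $t=c+o(1)$. ∎

**Proof of Theorem 1.** Termination was shown in Lemma 4. If any set satisfies (4), then $\theta^2\le1/C$. So we may take $\theta$ to be below any given constant.

*A contracting neighbourhood.* By Lemma 1(a), Lemma 7 and (14), there is $\bar q<1$ such that, for $(b,t)$ in a fixed neighbourhood of $(0,c)$,

$$\|b^+\|\le\bar q\|b\|+C\theta,\qquad|t^+-c|\le\bar q|t-c|+C(\|b\|+\theta).$$

Put $z=B\|b\|+|t-c|$, where $B\ge1$ is a sufficiently large constant. Then there is $z_0>0$ such that

$$z^+\le\tfrac12(1+\bar q)z+C\theta\qquad\text{whenever }z\le z_0.\tag{17}$$

For small $\theta$, the iteration cannot leave the region $z\le z_0$.

*Reaching the neighbourhood.* Take $\eta$ from Lemma 8 with $\delta=z_0/B$. Put $C_0=4C_2$, and take the constant $C$ in (4) to be at least $C_2\max(1,1/\eta)$. By (12), $W(b_j,t_j)\ge\max(d/\eta,4\ell)$ for all $j$. So each step taken from outside the region multiplies $\tilde Q$ by more than $1+\eta$. By (12) again,

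$$k/C_2\le t_-^\gamma\,\tilde Q(b_j,t_j)\le n.$$

The region is therefore reached within $C\log(en/k)$ steps.

*The expansion.* By (17), after a further $C\log(1/\theta)\le C\log(en/k)$ steps, $\|b_j\|+|t_j-c|\le C\theta$ holds permanently. Together with Lemma 7, this proves the second part of (5).

From then on, Lemma 7 and (14) give

$$b_{j+1}=q(c)b_j+\xi(c)/\psi(c)+O(\theta^{1+\kappa/2}).$$

By (1), $\beta^*=q(c)\beta^*+\xi(c)/\psi(c)$. Hence

$$\|b_{j+1}-\beta^*\|\le q(c)\|b_j-\beta^*\|+C\theta^{1+\kappa/2}.$$

Another $C\log(1/\theta)$ steps give the first part of (5). ∎

*The number of steps.* For small $z_0$, Lemma 7 also gives $\|b^+\|\ge\frac12q(c)\|b\|-C\theta$ in the region $z\le z_0$. Take $S_0=S(b,c)$, where $\|b\|$ is a small constant. This set contains a fixed positive fraction of the sample, and

$$\|b_j\|\ge\{q(c)/2\}^{j+1}\|b\|-C\theta.$$

Since $\|\beta^*\|\le C\theta$, (5) requires $j$ to be at least of order $\log(en/k)$ as $k/n\to0$.

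**Proof of Corollary 1.** Let $u_i=\epsilon_iI[|\epsilon_i|\le c]$. These are bounded and IID, with mean zero and variance $\tau(c)$.

(a) With $\beta^*$ in place of $\hat\beta$, the statistic in (6) is $\sum_iw_iu_i/\{\psi(c)-2cf(c)\}$. Here $\sum_iw_i^2=1$, and $\max_iw_i^2\le K(k/n)^\kappa\to0$ by (B2). Lindeberg's theorem gives the limit. By (5), the replacement changes the statistic by $O_p(n^{1/2}\theta^{1+\kappa/2})$, which tends to zero under the stated condition.

(b) We have $n\|\xi(c)\|^2=u'\Pi u$, where $\Pi$ is a projection of rank $k$. This has mean $k\tau(c)$ and variance $O(k)$. Moreover

$$n\|\hat\beta-\beta^*\|^2/k=O_p\{\theta^\kappa\log(en/k)\}=o_p(1).\tag{18}$$

(c) Here we do not normalize $\Sigma_n$. Instead, by invariance, take $\beta=0$ and $z_i\sim N[0,I_{k-1}]$. Then $\Sigma_n-I_k\to0$ in operator norm, in probability.

Let $R$ be the slope part of $\hat\beta-\beta^*$. Equation (18) only needs $k/n\to0$, so the Euclidean length of $R$ is $o_p\{(k/n)^{1/2}\}$. Applying an orthogonal transformation to all the $z_i$ leaves every $S_j$ unchanged, and applies the same transformation to $R$. So $R$ is spherically distributed. Its projection on a deterministic unit vector is therefore $|R|\,O_p(k^{-1/2})=o_p(n^{-1/2})$. The term from $\beta^*$ is treated as in (a), conditionally on the regressors. ∎

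### A.5 The conditions on the regressors

**Proof of Proposition 1.** (a) The matrix $\Sigma_n$ converges to a positive definite limit, and Hölder's inequality gives (B2).

Suppose that no $K$ makes (B1) hold with $\ell=\pi n$ for all large $n$. Then, along a subsequence, there are $b_n$ with $\|b_n\|=1$ and $a_n\to0$ such that $n_{b_n}(a_n)>\pi n$. Let $b\ne0$ be a limit point of the $b_n$. By tightness and the portmanteau theorem, the limit law gives mass at least $\pi$ to $\{x'b=0\}$. This is a contradiction.

(b) Assumption B is invariant under nonsingular linear transformations. So we may take $z_i$ to have mean zero and identity covariance matrix.

We use Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2011; Theorems 1 and 2 and Example 2 of the arXiv version). For such log-concave vectors in dimension $p\le n$, with probability at least $1-Ce^{-\sqrt p/C}$,

$$\Big\|n^{-1}\sum_iz_iz_i'-I_p\Big\|\le C\sqrt{p/n},\qquad\sum_{i\in T}(z_i'a)^2\le C\Big\{|T|\log^2\frac{2n}{|T|}+\sqrt{np}\Big\},$$

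for all $T$ and all Euclidean unit vectors $a$. Also $E|\bar z|^2=p/n$.

If $k\to\infty$, these bounds give $\Sigma_n-I_k\to0$ in probability, and (B2) with $\kappa=1/2$. If $k$ is bounded, the same follows from Cauchy–Schwarz and the law of large numbers for moments up to order four, since standardized log-concave variables have uniformly bounded eighth moments. The general case follows by passing to subsequences.

For (B1), rescale so that $a=1$, and let $Y=x_1'b$. This variable is either constant or has a log-concave density $h$. Take $K\ge65$, and suppose that

$$w:=P(|Y|\le1)>\tfrac18P(|Y|\le K).$$

We claim that $EY^2$ is then bounded by an absolute constant. This is clear if $Y$ is constant. Otherwise $h(u_0)\ge w/2$ for some $|u_0|\le1$, and $h(u_1)\le w/8$ for some $1<u_1\le65$. Log-concavity gives $h(u)\le4^{-(u-65)/66}$ for $u\ge65$. The left tail is bounded in the same way, which proves the claim.

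With probability tending to one, $\|b\|^2\le2EY^2$ for all $b$. So, for a large absolute $K$, the inequality $\|b\|\ge K$ implies $P(|Y|\le1)\le\frac18P(|Y|\le K)$. Applying Lemma 2 to the random points $x_i$ then gives, for all such $b$,

$$n_b(1)\le\tfrac n4P(|Y|\le K)+Cd\le\tfrac12n_b(K)+Cd.$$

Enlarging $K$ preserves both conditions. ∎

### A.6 Collapse from a small subset

**Proof of Theorem 2.** We first find a very thin band containing $H$ observations. The method combines a weak second moment bound with a concentration inequality, as in Frieze (1990). We then show that the iteration cannot escape. Define

$$\eta=(H/d)^{2/\gamma},\qquad m=\Big\lfloor\frac d{2\log(1+4/\eta)}\Big\rfloor,\qquad s=\lfloor n/m\rfloor,\qquad w=\frac\eta{2f(3)s}.$$

Write $\Lambda=\log(en/k)$, which tends to infinity. Since $2/\Lambda\le H/d\le\delta_0$, we have $\log(1/\eta)=O(\log\Lambda)$. Hence $m\to\infty$, $ms\ge n/2$, and $w\le C\eta d/n\to0$. If $\delta_0$ is small enough, then also $m\ge2e^6H$.

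*Step 1: a separated set of coefficients.* Let $J=\lceil\log_2(16/\eta)\rceil$. Applying (B1) $J$ times gives, for large $n$,

$$n_b(2w)\le2^{-J}n+2\ell\le\eta n/8\qquad\text{whenever }\|b\|\ge2wK^J.\tag{19}$$

Here we used $\ell/n=O(\Lambda e^{-\Lambda})=o(\eta)$.

Let $\mathcal B$ be a maximal $2wK^J$-separated subset of the ball $\|b\|\le1/2$. Comparing volumes, for large $n$,

$$\log|\mathcal B|\ge-k\log(4wK^J)\ge k\{\Lambda-O(\log\Lambda)\}\ge d/2.$$

Put $Y=\max_{b\in\mathcal B}|S(b,w)|$.

*Step 2: a second moment bound.* Fix $m$ disjoint blocks of $s$ indices. For $b\in\mathcal B$, call an index good if $|x_i'b|\le2$. Call a block good if at least half of its indices are good. At most $n/16\le ms/8$ indices are not good, so at least $m/2$ blocks are good. A good index has $p(x_i'b,w)\ge2wf(3)=\eta/s$.

In each good block, average $I[|\epsilon_i-x_i'b|\le w]/p(x_i'b,w)$ over the good indices. Let $Z_b$ be the product of these averages. Then $EZ_b=1$, and $Z_b>0$ implies $Y\ge m/2$.

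For $b,\tilde b\in\mathcal B$, the expectation $EZ_bZ_{\tilde b}$ factorizes over the blocks. A block that is not good for both contributes the factor one.

In a block that is good for both, a pair of distinct indices contributes a term with mean one. An index paired with itself contributes a term with mean at most $s/\eta$, and this term vanishes unless $|x_i'(b-\tilde b)|\le2w$. Each pair has weight at most $4/s^2$. So, if the block has $h$ indices with $|x_i'(b-\tilde b)|\le2w$, its factor is at most $1+4h/(s\eta)$.

Using $h\le s$ when $b=\tilde b$, and (19) otherwise,

$$EZ_b^2\le(1+4/\eta)^m\le|\mathcal B|,\qquad EZ_bZ_{\tilde b}\le e^{n/(2s)}\le e^m\quad(b\ne\tilde b).$$

The average $Z$ of the $Z_b$ thus has $EZ=1$ and $EZ^2\le1+e^m\le e^{2m}$. By Cauchy–Schwarz,

$$P(Y\ge m/2)\ge P(Z>0)\ge e^{-2m}.\tag{20}$$

*Step 3: concentration.* Let $Y_i$ be the maximum defining $Y$ when observation $i$ is left out. Then $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le Y$. For a nonnegative function of independent variables with these two properties,

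$$\log Ee^{uY}\le(e^u-1)EY\qquad\text{for all real }u;$$

see Boucheron, Lugosi and Massart (2013, Theorem 6.12).

Taking $u=6$ and using (20) gives $EY\ge e^{-6}m\to\infty$. Taking $u=-1$ gives

$$P(Y\le EY/2)\le\exp\{-(1/2-1/e)EY\}\to0.$$

So $Y\ge e^{-6}m/2\ge H$ with probability tending to one.

*Step 4: the iteration is trapped.* When $Y\ge H$, the LTS subset has residual sum of squares at most $Hw^2$. Since $H\ge2k$, for small $\delta_0$,

$$t_0\le\sqrt2\lambda w\le C\eta d/n<d/n.$$

By (10) and the choice of $\eta$,

$$Q(b_0,t_0)\ge\frac H3\,t_0^{-\gamma}\ge\frac1{C\delta_0}\,d\,(d/n)^{-\gamma}.\tag{21}$$

On the event of Lemma 2, $|S(b,t)|\le4f(0)nt+Cd\le Cd$ for all $b$ and all $t\le\lambda d/n$. Therefore

$$Q(b,t)\le Cd\,(d/n)^{-\gamma}\qquad\text{for }d/n\le t\le\lambda d/n.$$

For small $\delta_0$ this is less than the lower bound in (21). Since $Q$ never decreases, no $t_j$ lies in $[d/n,\lambda d/n]$. By Lemma 4, $t_{j+1}<\lambda t_j$, so the iteration cannot jump over this interval either. Hence $t_j<d/n$ and $|S_j|\le Cd$ for all $j$. ∎

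## References

Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. *Comptes Rendus Mathématique*, 349, 195–200. arXiv:1012.0294.

Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. *Advances in Neural Information Processing Systems*, 28.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Dollinger, M. B. and Staudte, R. G. (1991). Influence functions of iteratively reweighted least squares estimators. *Journal of the American Statistical Association*, 86, 709–716.

Doornik, J. A. (2011). Robust estimation using least trimmed squares. Working paper, University of Oxford.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics*, 81, 171–175.

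Hawkins, D. M. and Olive, D. J. (2002). Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm. *Journal of the American Statistical Association*, 97, 136–148.

He, X. and Portnoy, S. (1992). Reweighted LS estimators converge at the same rate as the initial estimator. *Annals of Statistics*, 20, 2161–2167.

Huang, K., Fu, X. and Sidiropoulos, N. D. (2018). On convergence of Epanechnikov mean shift. *AAAI Conference on Artificial Intelligence*. arXiv:1711.07441.

Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

Jiao, X. and Nielsen, B. (2017). Asymptotic analysis of iterated 1-step Huber-skip M-estimators with varying cut-offs. In *Analytical Methods in Statistics*, Springer Proceedings in Mathematics & Statistics, 193.

Johansen, S. and Nielsen, B. (2009). An analysis of the indicator saturation estimator as a robust regression estimator. In Castle, J. L. and Shephard, N. (eds.), *The Methodology and Practice of Econometrics*. Oxford University Press.

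Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics*, 1, 53–70.

Lindeberg, T. (1998). Feature detection with automatic scale selection. *International Journal of Computer Vision*, 30, 79–116.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2747–2774.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79, 871–880.

Rousseeuw, P. J. and van Driessen, K. (2006). Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery*, 12, 29–45.

Shen, Y. and Sanghavi, S. (2019). Iterative least trimmed squares for mixed linear regression. arXiv:1902.03653.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.

Yamasaki, R. and Tanaka, T. (2019). Kernel selection for modal linear regression: optimal kernel and IRLS algorithm. *IEEE International Conference on Machine Learning and Applications*. arXiv:2001.11168.
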